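\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{mTh}{Main Theorem}
\newtheorem*{kTh}{Key-Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\partial_x}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\AC}{\textup{(AC)}}
\newcommand{\OP}{\textup{(OP)}}

\begin{document}

\begin{center}
\textbf{\Large A direct approach to optimal control of one-dimensional time-discrete singular Allen--Cahn type equations}\footnote{AMS Subject Classification: 35K59, 35K67, 49J20, 49J40, 49K20.\\
Keywords: optimal control, time-discrete Allen--Cahn type equation, total variation, exact penalty, state variation, necessary optimality conditions.}
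\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent
{\bf Abstract.}
We give short proofs of the Key-Theorem and the five Main Theorems of Kubota (arXiv:2109.12891). They concern optimal control of a time-discrete Allen--Cahn type equation with total variation diffusion and a double obstacle. As in that work, the space dimension is one, a linear diffusion is present, the time step is fixed and small, and the controls are distributed and unconstrained. Two arguments replace the approximation procedures of the original proofs. An exact penalty for the obstacle reduces the decomposition of the subdifferential to the convex chain rule. The adjoint equation is obtained by varying the state and reading off the control from the equation. The optimality conditions for the singular problem, originally stated for one optimal control, are thereby proved for every optimal control.

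\section*{Introduction}

Let $\Omega:=(-L,L)$ with $0<L<\infty$, let $0<T<\infty$, and put $X:=L^2(\Omega)$ and $Y:=H^1(\Omega)$. This paper concerns the time-discrete version of the inclusion
\begin{equation}\label{cont}
\partial_t w-\dx\Bigl(\frac{\dx w}{|\dx w|}+\nu^2\dx w\Bigr)+\partial I_{[-1,1]}(w)+g(w)\ni M_u u
\quad\text{in }(0,T)\times\Omega,
\end{equation}
with zero Neumann boundary values. It comes from Visintin's modeling of solid-liquid phase transitions \cite{V}: $w$ is an order parameter and the control $u$ is a temperature. Here $\nu>0$, $M_u\ge0$, the function $g$ is semi-monotone, and $I_{[-1,1]}$ equals $0$ on $[-1,1]$ and $\infty$ elsewhere.

Ohtsuka, Shirakawa and Yamazaki \cite{OSY1,OSY2} derived optimality conditions for \eqref{cont} by regularizing its two singular terms. Kubota \cite{K} treated the implicit scheme with step $\tau=T/n$. He allowed general regularizations $f^\eps$ of $f^0:=|\cdot|$ and $K^\delta$ of $K^0:=\partial I_{[-1,1]}$, and showed that the singular multiplier in the adjoint equation vanishes wherever the state has nonzero slope. For $\eps,\delta\in[0,1]$ and $\X:=[X]^n$, his problem reads as follows.
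\begin{description}
\item[\textmd{$\OP^{(\eps,\delta)}$:}] Given $M_w\ge0$ and $w^\ad\in\X$, find an \emph{optimal control}, that is, a minimizer over $\X$ of
\[
\mathcal J^{(\eps,\delta)}(u):=\frac{M_w}{2}|w-w^\ad|_\X^2+\frac{M_u}{2}|u|_\X^2,
\]
where the \emph{state} $w=[w_1,\dots,w_n]$ of $u=[u_1,\dots,u_n]$ solves $\AC^{(\eps,\delta)}$.
\item[\textmd{$\AC^{(\eps,\delta)}$:}] Given $w_0\in Y$, for $i=1,\dots,n$,
\[
\begin{cases}
\dfrac{w_i-w_{i-1}}{\tau}-\dx\bigl(\partial f^\eps(\dx w_i)+\nu^2\dx w_i\bigr)+K^\delta(w_i)+g(w_i)\ni M_uu_i\ \text{ in }\Omega,\\[1ex]
\dx w_i(\pm L)=0.
\end{cases}
\]
\end{description}
Under the assumptions (A1)--(A6) of Section 3, all of which are made in \cite{K}, we reprove the six theorems of that paper.
\begin{description}
\item[Key-Theorem:] Decomposition of the subdifferential of the convex energy.
\item[Main Theorem 1:] Unique solvability, $H^2$-regularity and the energy inequality.
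\item[Main Theorem 2:] Convergence of regularized states in $C^1(\overline\Omega)$.
\item[Main Theorem 3:] Existence and stability of optimal controls.
\item[Main Theorem 4:] Optimality conditions for $\eps,\delta>0$.
\item[Main Theorem 5:] Optimality conditions for $\eps=\delta=0$, with the localization of the singular multiplier.
\end{description}

The only earlier proofs known to us are Kubota's. His Key-Theorem is obtained from a double regularization, uniform estimates, Mosco convergence of the energies and Minty's theorem. We replace the obstacle by a finite penalty, whose exactness follows from one truncation inequality. The ordinary convex chain rule then applies.

For the optimality conditions, \cite{K} solves a linearized system, proves convergence of difference quotients of the states, and estimates the adjoint states uniformly. It then lets $\eps,\delta\to0$ inside a cut-off, and finally removes the cut-off. We need none of these steps. A Lipschitz estimate shows that optimal controls lie in $H^1$ when $M_u>0$. Since the control is unconstrained, we may then perturb the state and define the control by the equation. Where $\dx w_i\ne0$, a small smooth perturbation changes neither singular term, and this gives Main Theorem 5. Its proof is independent of Main Theorems 2 and 4 and of the regularized problems.

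The ingredients have precedents. The inversion of the flux relation is taken from \cite{K0,K}. The minimization at each time step, the sign observation behind \eqref{H2}, and the compactness argument for Main Theorem 3 also follow \cite{K}. Exact $L^1$-penalties for obstacle problems are classical; see \cite[Theorem 3.1]{TSFO} for a proof by truncation, and \cite{GM} for the related Lewy--Stampacchia inequality. Deducing regularity of an optimal control from a dual-norm estimate is an idea from the control theory of variational inequalities; see Mignot \cite{M}, Mignot--Puel \cite{MP}, Wachsmuth \cite{W} and De los Reyes--Meyer \cite{DM}. Those works use directional derivatives of the solution map, which we do not need. The treatment of the obstacle reaction as an independent unknown appears, for example, in \cite{BM}. Our contribution is to combine these ideas into direct proofs of the results of \cite{K}.

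Sections 1 and 2 contain notation and three textbook facts. The theorems are stated in Section 3. Section 4 proves the Key-Theorem, and Sections 5--9 prove the Main Theorems in order. No result of \cite{K0,K} is assumed.

\section{Preliminaries}

\noindent\underline{\textbf{\textit{Basic notations.}}}
We write $r\vee s$ and $r\wedge s$ for the maximum and minimum, and $[r]^+:=r\vee0$. The truncation at height $\rho>0$ is $\mathcal T_\rho r:=(-\rho)\vee(r\wedge\rho)$.
\medskip

\noindent\underline{\textbf{\textit{Function spaces.}}}
For a Hilbert space $H$, the symbols $|\cdot|_H$, $(\cdot,\cdot)_H$ and $\langle\cdot,\cdot\rangle_H$ denote the norm, the inner product and the pairing of $H^*$ with $H$. Products carry the Hilbert product norm. We set $Y_0:=H^1_0(\Omega)$ and $\Y:=[Y]^n$, and identify $X$ with its dual. The embeddings $Y\subset C(\overline\Omega)$, $H^2(\Omega)\subset C^1(\overline\Omega)$ and $X\subset Y^*$ are compact.
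\medskip

\noindent\underline{\textbf{\textit{Convex analysis.}}}
For a convex $\psi:H\to(-\infty,\infty]$, let $D(\psi):=\{\psi<\infty\}$. The relation $z^*\in\partial\psi(z)$ means that $z\in D(\psi)$ and $(z^*,v-z)_H\le\psi(v)-\psi(z)$ for all $v\in H$.

\section{Auxiliary results}

\begin{description}
\item[(Fact 1)] (Convex chain rule, \cite[Chapter I, Proposition 5.7]{ET}.) Let $\Lambda:Y\to H$ be a bounded linear map into a Hilbert space, and let $\mathcal I:H\to\R$ be convex and continuous. Suppose that $z\in Y$ and $z^*\in Y^*$ satisfy
\[
\langle z^*,v-z\rangle_Y\le\mathcal I(\Lambda v)-\mathcal I(\Lambda z)\quad\text{for all }v\in Y.
\]
Then some $y\in\partial\mathcal I(\Lambda z)$ satisfies $\langle z^*,\varphi\rangle_Y=(y,\Lambda\varphi)_H$ for all $\varphi\in Y$.

\item[(Fact 2)] (Composition and truncation, cf.\ \cite[Section 7.4]{GT}.) Let $v\in Y$. If $\gamma$ is $c$-Lipschitz on the range of $v$, then $\gamma(v)$ is absolutely continuous with $|\dx\gamma(v)|\le c|\dx v|$ a.e., so $\gamma(v)\in Y$. Almost everywhere, $\dx\mathcal T_\rho v$ equals $\dx v$ on $\{0<|v|<\rho\}$ and $0$ elsewhere. In particular, $\mathcal T_\rho v\to0$ in $Y$ as $\rho\downarrow0$.

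\item[(Fact 3)] (Lax--Milgram theorem, applied for $i=n,\dots,1$.) Let $h_i\in X$ and $a_i,c_i\in L^\infty(\Omega)$, with $a_i$ and $\tau^{-1}+c_i$ bounded below by a positive constant. Then exactly one $p\in\Y$ satisfies, with $p_{n+1}:=0$,
\[
\frac1\tau(p_i-p_{i+1},\varphi)_X+(a_i\dx p_i,\dx\varphi)_X+(c_ip_i,\varphi)_X=(h_i,\varphi)_X
\]
for all $\varphi\in Y$ and $i=1,\dots,n$.
\end{description}

\section{Main Theorems}

The following assumptions are in force throughout.
\begin{description}
\item[\textmd{(A1)}] $\nu>0$ and $M_u,M_w\ge0$.
\item[\textmd{(A2)}] $f^0=|\cdot|$. For $\eps\in(0,1]$, the function $f^\eps\in C^2(\R)$ is convex, $f^\eps\ge f^\eps(0)=0$, and $|(f^\eps)'(r)|\le C_0(1+|r|)$ with $C_0$ independent of $\eps$. For each $r\in\R$, the map $\eps\mapsto f^\eps(r)$ is continuous on $[0,1]$.
\item[\textmd{(A3)}] $g\in C^1(\R)$ has a primitive $G\ge0$, and $g'\ge-C_g$ for a constant $C_g>0$.
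\item[\textmd{(A4)}] $\hat K^0=I_{[-1,1]}$ and $K^0=\partial\hat K^0$. For $\delta\in(0,1]$, the function $\hat K^\delta\in C^2(\R)$ vanishes on $[-1,1]$, and $K^\delta:=(\hat K^\delta)'$ satisfies $0\le(K^\delta)'\le C_K^\delta$ for a constant $C_K^\delta$. If $\delta_m\to\delta$ in $[0,1]$, then
\begin{equation}\label{liminf}
\hat K^\delta(r)\le\liminf_{m\to\infty}\hat K^{\delta_m}(r_m)\quad\text{whenever }r_m\to r,
\end{equation}
and, if $\delta>0$, also $\hat K^{\delta_m}\to\hat K^\delta$ locally uniformly.
\item[\textmd{(A5)}] $n\in\mathbb N$ and $\tau=T/n<1/\bigl(8(C_g+1)\bigr)$.
\item[\textmd{(A6)}] $w^\ad=[w_1^\ad,\dots,w_n^\ad]\in\X$.
\end{description}
Note that $\hat K^\delta\ge0$, and that $\kappa:=\tau^{-1}-C_g\ge(2\tau)^{-1}$. We define
\begin{gather*}
j^\eps(r):=f^\eps(r)+\frac{\nu^2}{2}r^2,\qquad
\Psi^{(\eps,\delta)}(z):=\int_\Omega\bigl(j^\eps(\dx z)+\hat K^\delta(z)\bigr)\,dx,\\
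\mathscr F^{(\eps,\delta)}(z):=\Psi^{(\eps,\delta)}(z)+\int_\Omega G(z)\,dx
\end{gather*}
for $z\in Y$, and extend $\Psi^{(\eps,\delta)}$ to $X$ by the value $\infty$. The superscripts of $j$, $\Psi$, $\mathscr F$ and $\mathcal J$ are dropped when $\eps,\delta$ are fixed. As in \cite{K}, a \emph{solution} to $\AC^{(\eps,\delta)}$ is understood through the variational inequality: it is a $w\in\Y$ with
\begin{equation}\label{sol}
M_uu_i-\frac1\tau(w_i-w_{i-1})-g(w_i)\in\partial\Psi(w_i)\ \text{ in }X,\quad i=1,\dots,n.
\end{equation}

\begin{kTh}
Let $\eps,\delta\in[0,1]$ and $z,z^*\in X$. Then $z^*\in\partial\Psi^{(\eps,\delta)}(z)$ if and only if $z\in H^2(\Omega)$ and there are $\varpi\in Y\subset L^\infty(\Omega)$ and $\xi\in X$ such that
\begin{itemize}
\item $\varpi\in\partial f^\eps(\dx z)$ and $\xi\in K^\delta(z)$ a.e.\ in $\Omega$;
\item $z^*=-\dx\varpi-\nu^2\dx^2z+\xi$ in $X$, and $(\varpi+\nu^2\dx z)(\pm L)=0$.
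\end{itemize}
In that case $\dx z(\pm L)=0$.
\end{kTh}

\begin{mTh}
Let $\eps,\delta\in[0,1]$, $u\in\X$ and $w_0\in Y$. Then $\AC^{(\eps,\delta)}$ has exactly one solution $w$, and the following hold for $i=1,\dots,n$.
\begin{description}
\item[\textmd{(I)}] $w_i\in H^2(\Omega)$ and $\dx w_i(\pm L)=0$.
\item[\textmd{(II)}] There are $\varpi_i\in Y$ and $\xi_i\in X$, with $\varpi_i\in\partial f^\eps(\dx w_i)$ and $\xi_i\in K^\delta(w_i)$ a.e., such that
\[
\frac1\tau(w_i-w_{i-1})-\dx\varpi_i-\nu^2\dx^2w_i+\xi_i+g(w_i)=M_uu_i\ \text{ in }X.
\]
\item[\textmd{(III)}] If $\hat K^\delta(w_0)\in L^1(\Omega)$, then
\[
\frac1{2\tau}|w_i-w_{i-1}|_X^2+\mathscr F(w_i)-\mathscr F(w_{i-1})\le\tau M_u^2|u_i|_X^2.
\]
\end{description}
\end{mTh}

\begin{mTh}
Let $\eps_m,\delta_m\in(0,1]$, and suppose that
\begin{equation}\label{data}
\eps_m\to\eps,\qquad\delta_m\to\delta,\qquad w_0^m\to w_0\text{ weakly in }Y,
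\end{equation}
and $u^m\to u$ weakly in $\X$. Let $w^m$ solve $\AC^{(\eps_m,\delta_m)}$ with data $u^m,w_0^m$, and let $w$ solve $\AC^{(\eps,\delta)}$ with data $u,w_0$. Then $w^m\to w$ in $[C^1(\overline\Omega)]^n$, in $\Y$, and weakly in $[H^2(\Omega)]^n$. Moreover, for each $i$, $f^{\eps_m}(\dx w_i^m)\to f^\eps(\dx w_i)$ uniformly on $\overline\Omega$, and hence in $X$.
\end{mTh}

\begin{mTh}
Let $\eps,\delta\in[0,1]$ and $w_0\in Y$.
\begin{description}
\item[\textmd{(III-A)}] $\OP^{(\eps,\delta)}$ has an optimal control.
\item[\textmd{(III-B)}] Let $\eps_m,\delta_m\in(0,1]$ and $w_0^m$ satisfy \eqref{data}, and let $u^m$ be optimal for $\OP^{(\eps_m,\delta_m)}$ with initial value $w_0^m$. Then there is an optimal control $u^{**}$ of $\OP^{(\eps,\delta)}$ such that $M_uu^m\to M_uu^{**}$ weakly in $\X$ along a subsequence.
\end{description}
\end{mTh}

\begin{mTh}
Let $\eps,\delta\in(0,1]$ and $w_0\in Y$, and let $u$ be an optimal control of $\OP^{(\eps,\delta)}$ with state $w$. Then $M_u(p+u)=0$, where $p\in\Y$ is the unique solution of
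\begin{multline}\label{adj}
\frac1\tau(p_i-p_{i+1},\varphi)_X+\bigl(((f^\eps)''(\dx w_i)+\nu^2)\dx p_i,\dx\varphi\bigr)_X\\
+\bigl((g'(w_i)+(K^\delta)'(w_i))p_i,\varphi\bigr)_X=M_w(w_i-w_i^\ad,\varphi)_X
\end{multline}
for all $\varphi\in Y$ and $i=1,\dots,n$, with $p_{n+1}:=0$.
\end{mTh}

\begin{mTh}
Let $w_0\in Y$. Then $\OP^{(0,0)}$ has an optimal control. For every optimal control $u$, with state $w$, there are $p\in\Y\subset[C(\overline\Omega)]^n$ and $\zeta\in\Y^*$ such that $M_u(p+u)=0$ and
\begin{multline}\label{adj0}
\frac1\tau(p_i-p_{i+1},\varphi)_X+\nu^2(\dx p_i,\dx\varphi)_X+(g'(w_i)p_i,\varphi)_X+\langle\zeta_i,\varphi\rangle_Y\\
=M_w(w_i-w_i^\ad,\varphi)_X
\end{multline}
for all $\varphi\in Y$ and $i=1,\dots,n$, with $p_{n+1}:=0$. For every locally Lipschitz $\gamma_0:\R\to\R$ with $\gamma_0(0)=0$,
\begin{equation}\label{weighted}
\gamma_0(\dx w_i)\Bigl(\frac{p_i-p_{i+1}}{\tau}-\nu^2\dx^2p_i+g'(w_i)p_i-M_w(w_i-w_i^\ad)\Bigr)=0\ \text{ in }X.
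\end{equation}
Moreover, $\zeta_i$ vanishes on the open set $U_i:=\{x\in\Omega\mid\dx w_i(x)\ne0\}$, we have $p_i\in H^2(U_i)$, and
\begin{equation}\label{pointwise}
\frac{p_i-p_{i+1}}{\tau}-\nu^2\dx^2p_i+g'(w_i)p_i=M_w(w_i-w_i^\ad)\quad\text{a.e.\ in }U_i.
\end{equation}
\end{mTh}

\begin{rem}\label{meaning}
The function $\theta:=\gamma_0(\dx w_i)$ belongs to $Y_0$. The product $\theta\,\dx^2p_i$ in \eqref{weighted} is the functional $\varphi\mapsto-(\dx p_i,\dx(\theta\varphi))_X$ on $Y$. That it belongs to $X$ is part of the assertion.
\end{rem}

\begin{rem}
These statements contain those of \cite{K}. There, (A2) also requires Mosco convergence of $f^\eps$ and uniform decay of $(f^\eps)''$ away from $0$, and (A4) requires Mosco convergence of $\hat K^\delta$, of which \eqref{liminf} is the lower bound. The initial values in \cite{K} are subject to bounds on $\int_\Omega\hat K^\delta(w_0)\,dx$, which we need only in (III). Main Theorem 5 is stated there for one optimal control, and for $\gamma_0\in C^1(\R)\cap W^{1,\infty}(\R)$ with $\gamma_0(0)=\gamma_0'(0)=0$. The second term of \eqref{adj0} is written there, through the duality map of $Y$, as $\nu^2(p_i,\varphi)_Y-\nu^2(p_i,\varphi)_X$.
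\end{rem}

\section{Proof of Key-Theorem}

For $s\in\R$, let $b(s)$ be the unique minimizer of $r\mapsto j(r)-sr$. Thus
\[
r=b(s)\iff s\in\partial j(r)=\partial f^\eps(r)+\nu^2r.
\]
Since $\partial f^\eps$ is monotone, $b$ is nondecreasing and $\nu^{-2}$-Lipschitz. Also $b(0)=0$.

Call a triple $[z,\sigma,\xi]\in Y\times Y_0\times X$ \emph{admissible} if
\[
\sigma\in\partial j(\dx z)\quad\text{and}\quad\xi\in K^\delta(z)\quad\text{a.e.\ in }\Omega.
\]
By (Fact 2), every admissible triple satisfies
\begin{equation}\label{flux}
\dx z=b(\sigma)\in Y_0,\qquad\nu^2|\dx^2z|\le|\dx\sigma|,\qquad\sigma\,\dx z\ge0\quad\text{a.e.\ in }\Omega.
\end{equation}
With $\varpi=\sigma-\nu^2\dx z$, the Key-Theorem therefore amounts to the equivalence
\begin{equation}\label{key}
z^*\in\partial\Psi(z)\iff z^*=-\dx\sigma+\xi\ \text{ for some admissible }[z,\sigma,\xi].
\end{equation}

If the right side holds, then $z\in D(\Psi)$, and for $v\in D(\Psi)$,
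\[
(z^*,v-z)_X=(\sigma,\dx v-\dx z)_X+(\xi,v-z)_X\le\Psi(v)-\Psi(z).
\]
Conversely, let $z^*\in\partial\Psi(z)$.

\paragraph{Step 1: an exact penalty.}
Define
\[
k(x,r):=\begin{cases}\hat K^\delta(r),&\delta>0,\\ |z^*(x)|\,[|r|-1]^+,&\delta=0,\end{cases}
\qquad
\mathcal I(y,v):=\int_\Omega\bigl(j(y)+k(x,v)\bigr)\,dx.
\]
The nonnegative functions $j$ and $\hat K^\delta$, $\delta>0$, grow at most quadratically, and $z^*\in X$. Hence $\mathcal I$ is convex and bounded on bounded subsets of $X\times X$, so it is continuous. We claim that
\begin{equation}\label{exact}
(z^*,v-z)_X\le\mathcal I(\dx v,v)-\mathcal I(\dx z,z)\quad\text{for all }v\in Y.
\end{equation}
For $\delta>0$ this is the hypothesis. For $\delta=0$ we have $|z|\le1$, so $\Psi(z)=\mathcal I(\dx z,z)$. The truncation $\bar v:=\mathcal T_1v$ satisfies $j(\dx\bar v)\le j(\dx v)$ and $|v-\bar v|=[|v|-1]^+$. Therefore
\begin{align*}
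(z^*,v-z)_X&=(z^*,\bar v-z)_X+(z^*,v-\bar v)_X\\
&\le\Psi(\bar v)-\Psi(z)+\int_\Omega k(x,v)\,dx\le\mathcal I(\dx v,v)-\mathcal I(\dx z,z).
\end{align*}

\paragraph{Step 2: the chain rule.}
Apply (Fact 1) to \eqref{exact}, with $\Lambda v:=[\dx v,v]$. We obtain $[\sigma,\xi]\in\partial\mathcal I(\dx z,z)\subset X\times X$ with
\[
(\sigma,\dx\varphi)_X+(\xi,\varphi)_X=(z^*,\varphi)_X\quad\text{for all }\varphi\in Y.
\]
This says that $\sigma\in Y_0$ and $z^*=-\dx\sigma+\xi$.

In the subgradient inequality for $\mathcal I$, replace one of the arguments $\dx z$, $z$ by a rational constant $r$ on an arbitrary measurable set. This shows that, for a.e.\ $x$,
\[
\sigma\,(r-\dx z)\le j(r)-j(\dx z),\qquad\xi\,(r-z)\le k(x,r)-k(x,z)
\]
for all rational $r$, and by continuity for all real $r$. The first inequality means $\sigma\in\partial j(\dx z)$. The second gives $\xi\in K^\delta(z)$, because $k(x,\cdot)=\hat K^\delta$ on $D(\hat K^\delta)$ and $z(x)\in D(\hat K^\delta)$. So the triple is admissible. \qed

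\section{Proof of Main Theorem 1}

Suppose that $w_{i-1}\in Y$ is given, and put
\begin{equation}\label{G}
\mathscr G(v):=\frac1{2\tau}|v-w_{i-1}|_X^2+\mathscr F(v)-M_u(u_i,v)_X,\quad v\in Y.
\end{equation}
This functional is proper, lower semicontinuous and coercive on $Y$. It is the sum of $\Psi$ and a G\^ateaux differentiable functional with derivative $\tau^{-1}(v-w_{i-1})+g(v)-M_uu_i$. By (A3), the latter functional remains convex after subtracting $\frac\kappa2|v|_X^2$. Hence $\mathscr G$ has a unique minimizer, and $w_i$ minimizes $\mathscr G$ exactly when the $i$-th inclusion in \eqref{sol} holds. Induction on $i$ gives existence and uniqueness, and the Key-Theorem gives (I) and (II).

With $d:=w_i-w_{i-1}$, strong convexity yields $\mathscr G(w_i)+\frac\kappa2|d|_X^2\le\mathscr G(w_{i-1})$. Thus
\[
\Bigl(\frac1{2\tau}+\frac\kappa2\Bigr)|d|_X^2+\mathscr F(w_i)-\mathscr F(w_{i-1})\le M_u(u_i,d)_X\le\frac1{4\tau}|d|_X^2+\tau M_u^2|u_i|_X^2.
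\]
Since $\kappa\ge(2\tau)^{-1}$, (III) follows. \qed

\begin{rem}\label{states}
By \eqref{key}, $w$ is the state of $u$ if and only if there are admissible triples $[w_i,\sigma_i,\xi_i]$ with
\begin{equation}\label{state}
\frac1\tau(w_i-w_{i-1})-\dx\sigma_i+\xi_i+g(w_i)=M_uu_i,\quad i=1,\dots,n.
\end{equation}
We fix such triples for each state below. If $M_u>0$, then \emph{any} $n$ admissible triples give a state, namely that of the control defined by \eqref{state}.
\end{rem}

\section{Proof of Main Theorem 2}

By (A2), the functions $f^{\eps_m}$ converge pointwise and are equi-Lipschitz on bounded intervals. So $f^{\eps_m}\to f^\eps$ locally uniformly, and it suffices to prove the convergence of $w^m$. We argue by induction on $i$, assuming that $w_{i-1}^m\to w_{i-1}$ in $X$. For $i=1$ this follows from \eqref{data}.

Write $z_m:=w_i^m$. Equation \eqref{state} takes the form $-\dx\sigma_m+\beta_m(z_m)=h_m$, where
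\[
\beta_m(r):=\frac r\tau+g(r)-g(0)+K^{\delta_m}(r),\qquad h_m:=\frac{w_{i-1}^m}{\tau}+M_uu_i^m-g(0).
\]
Here $\beta_m(0)=0$, $\beta_m'\ge\kappa$, and $\{h_m\}$ is bounded in $X$. By \eqref{flux},
\[
(-\dx\sigma_m,\beta_m(z_m))_X=\int_\Omega\beta_m'(z_m)\,\sigma_m\,\dx z_m\,dx\ge0.
\]
Squaring the equation and using \eqref{flux} again, we get
\begin{equation}\label{H2}
\nu^4|\dx^2z_m|_X^2+\kappa^2|z_m|_X^2\le|\dx\sigma_m|_X^2+|\beta_m(z_m)|_X^2\le|h_m|_X^2.
\end{equation}
So every subsequence of $\{z_m\}$ has a further subsequence that converges weakly in $H^2(\Omega)$ and strongly in $C^1(\overline\Omega)$, say to $z$.

Let $\mathscr G_m$ be the functional \eqref{G} for the $m$-th data, which $z_m$ minimizes. Along the subsequence,
\[
\mathscr G(z)\le\liminf_m\mathscr G_m(z_m)\le\lim_m\mathscr G_m(w_i)=\mathscr G(w_i).
\]
Indeed, all terms other than those with $\hat K^{\delta_m}$ converge. On the left, that term is handled by \eqref{liminf} and Fatou's lemma. On the right, $\hat K^{\delta_m}(w_i)\to\hat K^\delta(w_i)$ uniformly: this is (A4) if $\delta>0$, and if $\delta=0$ all these functions vanish because $|w_i|\le1$. As $w_i$ is the only minimizer of $\mathscr G$, we have $z=w_i$. Hence the whole sequence converges. \qed

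\section{Proof of Main Theorem 3}

\begin{lem}\label{Lip}
Let $\eps,\delta\in[0,1]$, and let $w,\tilde w$ be the states of $u,\tilde u\in\X$ for the same $w_0\in Y$. Then
\[
|\tilde w-w|_\Y\le C_1M_u|\tilde u-u|_{\Y^*},
\]
where $C_1$ depends only on $n$, $\tau$, $\nu$ and $C_g$.
\end{lem}

\begin{proof}
Subtract the equations \eqref{state} and test with $e_i:=\tilde w_i-w_i$. Since $\partial f^\eps$ and $K^\delta$ are monotone,
\[
\kappa|e_i|_X^2+\nu^2|\dx e_i|_X^2\le\bigl(\tau^{-1}|e_{i-1}|_X+M_u|\tilde u_i-u_i|_{Y^*}\bigr)|e_i|_Y.
\]
Thus $(\kappa\wedge\nu^2)|e_i|_Y\le\tau^{-1}|e_{i-1}|_Y+M_u|\tilde u_i-u_i|_{Y^*}$. Iterate from $e_0=0$.
\end{proof}

If $M_u=0$, the costs are constant and Main Theorem 3 is trivial. Let $M_u>0$.

\paragraph{Proof of (III-A).}
A minimizing sequence is bounded in $\X$. A subsequence converges weakly in $\X$, and hence strongly in $\Y^*$. By Lemma \ref{Lip}, its states converge to the state of the limit. The limit is optimal by weak lower semicontinuity of the norm. \qed

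\paragraph{Proof of (III-B).}
Let $\mathcal J_m$ be the cost of the $m$-th problem. For each $\bar u\in\X$, Main Theorem 2 gives $\mathcal J_m(u^m)\le\mathcal J_m(\bar u)\to\mathcal J(\bar u)$. So $\{u^m\}$ is bounded, and a subsequence converges weakly to some $u^{**}$. Along it, Main Theorem 2 gives
\[
\mathcal J(u^{**})\le\liminf_m\mathcal J_m(u^m)\le\mathcal J(\bar u)\quad\text{for every }\bar u\in\X.
\]
Hence $u^{**}$ is optimal. \qed

\section{Proof of Main Theorem 4}

The next two lemmas serve both this section and the next. In both, $\eps,\delta\in[0,1]$ are arbitrary, $M_u>0$, and $u$ is an optimal control with state $w$.

\begin{lem}\label{reg}
We have $u\in\Y$ and $|u|_\Y\le C_1M_w|w-w^\ad|_\X$.
\end{lem}

\begin{proof}
For $h\in\X$ and $t>0$, optimality and Lemma \ref{Lip} give
\[
0\le\mathcal J(u-th)-\mathcal J(u)\le tM_u\bigl(C_1M_w|w-w^\ad|_\X|h|_{\Y^*}-(u,h)_\X\bigr)+O(t^2).
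\]
Hence $(u,h)_\X\le C_1M_w|w-w^\ad|_\X|h|_{\Y^*}$ for all $h\in\X$. The functional $(u,\cdot)_\X$ thus extends to $\Y^*$ with the same bound. By reflexivity it is represented by an element of $\Y$, which must equal $u$.
\end{proof}

\begin{lem}\label{var}
Put $p:=-u\in\Y$ and $p_{n+1}:=0$, and fix $i\in\{1,\dots,n\}$. Let $[z^t,\sigma^t,\xi^t]$, for small $|t|$, be a curve of admissible triples that equals $[w_i,\sigma_i,\xi_i]$ at $t=0$. If it has derivative $[\varphi,\psi,\eta]$ in $Y\times Y_0\times X$ at $t=0$, then
\begin{equation}\label{EL}
\frac1\tau(p_i-p_{i+1},\varphi)_X+(\dx p_i,\psi)_X+(p_i,\eta+g'(w_i)\varphi)_X=M_w(w_i-w_i^\ad,\varphi)_X.
\end{equation}
\end{lem}

\begin{proof}
Replace the $i$-th triple by $[z^t,\sigma^t,\xi^t]$, keep the others, and define $u^t\in\X$ by \eqref{state}. By Remark \ref{states}, the state of $u^t$ is $w$ with $w_i$ replaced by $z^t$. Only the components $i$ and (if $i<n$) $i+1$ of $u^t$ depend on $t$. Their derivatives in $X$ at $t=0$ are given by
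\[
M_u\dot u_i=\frac\varphi\tau-\dx\psi+\eta+g'(w_i)\varphi,\qquad M_u\dot u_{i+1}=-\frac\varphi\tau,
\]
where we use $g\in C^1(\R)$ and $Y\subset C(\overline\Omega)$. Since $\mathcal J(u^t)$ is minimal at $t=0$,
\[
0=M_w(w_i-w_i^\ad,\varphi)_X-\Bigl(p_i,\frac\varphi\tau-\dx\psi+\eta+g'(w_i)\varphi\Bigr)_X+\frac1\tau(p_{i+1},\varphi)_X.
\]
An integration by parts, with $p_i\in Y$ and $\psi\in Y_0$, gives \eqref{EL}.
\end{proof}

\paragraph{Proof of Main Theorem 4.}
The coefficients in \eqref{adj} are continuous on $\overline\Omega$, so (Fact 3) gives unique solvability. This settles the case $M_u=0$. For $M_u>0$ we must show that $-u$ solves \eqref{adj}.

Fix $i$ and put $a:=(f^\eps)''(\dx w_i)+\nu^2\ge\nu^2$. Since $\eps>0$, the function $b=(j')^{-1}$ is $C^1$, with $b'(\sigma_i)=1/a$. For $c\in\R$ and $\psi\in Y_0$, set
\[
\sigma^t:=\sigma_i+t\psi,\qquad z^t(x):=w_i(-L)+tc+\int_{-L}^xb(\sigma^t)\,dy,\qquad\xi^t:=K^\delta(z^t).
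\]
These triples are admissible and equal $[w_i,\sigma_i,\xi_i]$ at $t=0$. Their derivative there is
\[
[\varphi,\ a\,\dx\varphi,\ (K^\delta)'(w_i)\varphi],\qquad\text{where }\ \varphi(x):=c+\int_{-L}^x\frac\psi a\,dy.
\]
So \eqref{EL} is \eqref{adj} for this $\varphi$. Such functions $\varphi$ are dense in $Y$, because $Y_0$ is dense in $X$. Hence $-u$ satisfies \eqref{adj} for all $\varphi\in Y$. \qed

\section{Proof of Main Theorem 5}

Optimal controls exist by (III-A). Let $u$ be any one of them, with state $w$. If $M_u>0$, put $p:=-u$, which lies in $\Y$ by Lemma \ref{reg}. If $M_u=0$, let $p\in\Y$ be the solution of \eqref{adj0} with $\zeta=0$, given by (Fact 3). In both cases $M_u(p+u)=0$, and \eqref{adj0} holds with
\begin{equation}\label{zeta}
\begin{gathered}
\langle\zeta_i,\varphi\rangle_Y:=(q_i,\varphi)_X-\nu^2(\dx p_i,\dx\varphi)_X,\\
q_i:=M_w(w_i-w_i^\ad)-\frac1\tau(p_i-p_{i+1})-g'(w_i)p_i\in X.
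\end{gathered}
\end{equation}

We claim that
\begin{equation}\label{support}
\langle\zeta_i,\varphi\rangle_Y=0\quad\text{for all }\varphi\in C_c^\infty(U_i).
\end{equation}
This is clear if $M_u=0$, so let $M_u>0$. The function $w_i$ is $C^1$ and $|w_i|\le1$. Its derivative vanishes at interior extrema, so $|w_i|<1$ on $U_i$. Thus, for small $|t|$, on the compact support of $\varphi$ we have $|w_i+t\varphi|<1$, and $\dx(w_i+t\varphi)$ has the same nonzero sign as $\dx w_i$. Consequently, on all of $\Omega$,
\[
K^0(w_i+t\varphi)=K^0(w_i),\qquad\partial f^0(\dx w_i+t\dx\varphi)=\partial f^0(\dx w_i).
\]
The triples $[w_i+t\varphi,\ \sigma_i+t\nu^2\dx\varphi,\ \xi_i]$ are therefore admissible. Lemma \ref{var}, with $\psi=\nu^2\dx\varphi$ and $\eta=0$, gives \eqref{support}.

By \eqref{support}, $-\nu^2\dx^2p_i=q_i$ in $\mathscr D'(U_i)$. This proves $p_i\in H^2(U_i)$ and \eqref{pointwise}.

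Finally, let $\theta:=\gamma_0(\dx w_i)$ and $\varphi\in Y$. The function $v:=\theta\varphi\in Y$ vanishes on $\overline\Omega\setminus U_i$, since $\gamma_0(0)=0$ and $\dx w_i(\pm L)=0$. For $\rho>0$, the function $v-\mathcal T_\rho v$ is supported in the compact set $\{|v|\ge\rho\}\subset U_i$. By mollification and \eqref{support}, $\zeta_i$ annihilates it. Letting $\rho\downarrow0$ and using (Fact 2), we get $\langle\zeta_i,\theta\varphi\rangle_Y=0$. By Remark \ref{meaning}, this says that $-\nu^2\theta\,\dx^2p_i=\theta q_i\in X$, which is \eqref{weighted}. \qed

\begin{rem}
For $M_u>0$, the multipliers above include the limits of the regularized multipliers considered in \cite{K}. Let $\eps_m,\delta_m\in(0,1]$ tend to $0$. Let $u^m$ be optimal for $\OP^{(\eps_m,\delta_m)}$ with initial value $w_0$, state $w^m$ and adjoint state $p^m=-u^m$, and put
\[
\langle\zeta_i^m,\varphi\rangle_Y:=\bigl((f^{\eps_m})''(\dx w_i^m)\dx p_i^m,\dx\varphi\bigr)_X+\bigl((K^{\delta_m})'(w_i^m)p_i^m,\varphi\bigr)_X.
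\]
By (III-B), a subsequence of $\{u^m\}$ converges weakly to an optimal control $u$ of $\OP^{(0,0)}$. Along it, $w^m\to w$ in $[C^1(\overline\Omega)]^n$ by Main Theorem 2, and $p^m\to p=-u$ weakly in $\Y$ by Lemma \ref{reg}. By \eqref{adj}, $\zeta_i^m$ is given by \eqref{zeta} with $w^m,p^m$ in place of $w,p$. Hence $\zeta^m\to\zeta$ weakly in $\Y^*$.
\end{rem}

\end{document}
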